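# Identifying and Learning Mealy Machines with Random Timers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning algorithms for Mealy machines with timers rely on exact timing to tell which event caused a timeout. We determine when this information survives noise. We assume that timeouts are observable and that each transition starts at most one timer. Let every timer duration be multiplied by an independent random factor whose density $f$ is positive on an interval and zero elsewhere. We prove that timed and untimed equivalence coincide for all such machines unless $f$ is an exponential polynomial near zero, an exponential polynomial near infinity, and a nonzero exponential polynomial on some interval. In that case they differ. Thus Gaussian noise of any size preserves the equivalence, whereas uniform noise of any size destroys it.

In the positive cases, a machine from a known finite class can be identified from finitely many lossy logs with noisy timestamps, although exponentially many may be needed. For a fixed number of timers and a known finite set of Gaussian duration laws, we also give a learning algorithm that uses exact likelihood queries and equivalence queries. With unit-cost real arithmetic, its running time is polynomial in the number of control states and does not depend on the timer values.

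## 1 Introduction

Active automata learning, in the framework of Angluin [2], builds a state machine model of a black box by questioning it. Network protocols are among its main applications, and much of their behavior is driven by timers.

Jonsson and Vaandrager [12] proposed Mealy machines with timers (MMTs) as a learnable model of such systems. An observer of an MMT sees that a timeout occurs, but not which timer expired. Their central theorem says that this does not matter: for MMTs without useless timers, the *timed* semantics determines an *untimed* semantics in which every timeout is labeled with its cause. Timers run for integer durations, so the fractional part of the time of a timeout identifies the input behind it. Later work [6, 7, 17] also finds causes through exact timing.

Real timers are not exact, and [12] closes by posing timing uncertainty as a challenge. It suggests that several experiments could reveal a cause that one experiment leaves open. The difficulty is that, once the expiry windows of two timers overlap, a single observation has many explanations. These lead to different states, which start different timers. The observer only has access to a sum over all explanations.

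Repetition does not always help. Let four timers $v,x,y,z$, each uniformly distributed on $(10-\varepsilon,10+\varepsilon)$, be started in this order. Suppose that $z$ expires first and $v$ last. Since $z$ ran for more than $10-\varepsilon$ and $v$ for less than $10+\varepsilon$, both middle timeouts lie in the windows of both $x$ and $y$. The two orders of $x$ and $y$ therefore have the same probability density. A machine that reports their order in this situation cannot be distinguished from one that always misreports it, however small $\varepsilon$ is.

In this paper we determine exactly which kinds of noise allow such examples. As in [12], timeouts are observable and each transition starts at most one timer. Durations are independent and have densities that are positive on an interval. Our contributions are:

- a necessary and sufficient condition on a multiplicative noise density for timed and untimed equivalence to coincide (Corollary 3.7). It follows from two theorems on general classes of densities (Theorems 3.5 and 3.6), which assume neither smoothness nor small noise;
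- a proof that, under this condition, a machine from a known finite class can be identified without equivalence queries or control over timing, from logs with known random losses and timestamp errors (Theorem 4.1). Exponentially many experiments can be necessary (Proposition 4.2);
- a polynomial-time learner, in the unit-cost real model, that uses exact likelihood queries and equivalence queries. It applies to a fixed number of timers and a known finite set of densities satisfying an independence condition, which Gaussians do (Theorem 5.3).

The last bound is polynomial in the number of states of the machine itself. The bounds of [12] and [6] for exact timers refer to a canonical or zone-expanded machine, which can be exponentially larger. For instance, if a timer of value $1$ restarts itself while a timer of value $C$ runs, the canonical form needs at least $C$ states.

Section 2 defines the model, and Section 3 proves the characterization. Section 4 treats learning from logs, and Section 5 treats learning from queries. Section 6 lists open problems.

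**Related Work.** The closest work is [12], together with the learning algorithms of [6, 17] and the analysis of races in [7]. All of these assume exact timers. Dengler, Apel and Hermanns [9] learn Mealy machines with random transition delays. Only one delay runs at a time there, so causes are never in doubt.

Our machines are generalized semi-Markov processes [11] with inputs and hidden clock identities. Such processes have been learned by state merging [13], and networks with one clock per observed node are inferred in [10]. Our question is an analogue of the identifiability problem for hidden Markov chains [5]. We know of no earlier characterization for hidden concurrent timers.

Lemma 3.2 is a local variant of the classical fact that finite-dimensional translation-invariant spaces consist of exponential polynomials [3]; see [1] for related functional equations. Queries for probabilities go back to Tzeng [16]. Lemma 5.2 adapts the low-rank reconstruction used for multiplicity automata [4] and tensor trains [14]. The architecture of Section 5, an adapter in front of an untimed learner, comes from [12].

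## 2 Mealy machines with random timers

### 2.1 Definition and timed semantics

A *law* is a probability density $f$ that is positive on an interval $(a,b)$, with $0\le a<b\le\infty$, and zero elsewhere. We call $(a,b)$ its *support*. Laws that are equal almost everywhere (a.e.) are identified, and we fix one representative of each. The *survival function* of $f$ is $S(x)=\int_x^\infty f$. It is continuous, positive iff $x<b$, and below $1$ iff $x>a$.

**Definition 2.1.** A *machine* over a class $\mathcal D$ of laws has finite nonempty sets $I$ of inputs, $O$ of outputs and $Q$ of states. Each state $q$ has a finite set $\mathcal X(q)$ of running timers, which is empty for the initial state. For each state $q$, and each action that is an input or the timeout of a timer in $\mathcal X(q)$, there is exactly one transition. It has an output, a target $q'$, and an injective update $\rho:\mathcal X(q')\to\mathcal X(q)\cup\mathcal D$. At most one value of $\rho$ lies in $\mathcal D$, and a timer that has just expired is not a value of $\rho$.

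If $\rho(x)$ is a law, then $x$ is started with a duration drawn independently from that law. Otherwise $x$ continues the timer $\rho(x)$. Timers that neither expire nor continue are stopped. This is the model of [12] with laws in place of integers.

We call the timer started by the $j$th event *timer $j$*, and we follow it through renamings. A *causal word* is a sequence $u=i_1\cdots i_k$ with $i_e\in I\cup\{to[j]\mid j<e\}$. A machine has at most one run on $u$. The *erasure* of $u$ replaces each $to[j]$ by $to$. The *label word* of the run is the erasure together with the outputs.

Let $\Delta_k=\{t\in\mathbb R^k\mid t_1<\dots<t_k\}$. For a run on $u$, write $f_j$, $S_j$ and $(a_j,b_j)$ for the data of timer $j$. The *factor* at position $j$ is

- $1$, if $j=k$ or event $j$ starts no timer;
- $f_j(t_e-t_j)$, if $i_e=to[j]$;
- $S_j(t_e-t_j)$ otherwise, where $e$ is the event that stops timer $j$, or $e=k$ if it is still running after $u$.

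We call $e$ the *end* of the factor. Let $p_u:\Delta_k\to\mathbb R$ be the product of the factors, with $p_u=0$ if there is no run. The set $P_u=\{t\mid p_u(t)>0\}$ is defined by strict bounds on differences, so it is open and convex. We call $u$ *feasible* if $P_u\ne\emptyset$. Truncation maps $P_u$ into $P_v$ for each prefix $v$ of $u$, and appending an input preserves feasibility.

The *likelihood* of a label word $w$ is
$$L_w=\sum_{u\text{ with label word }w}p_u .$$
Suppose each input arrives according to an independent Poisson process of rate $1$. Then ties have probability zero, and the first $k$ events have labels $w$ and times $0<t_1<\dots<t_k$ with density $L_w(t)e^{-|I|t_k}$. For a fixed schedule of inputs, $L_w$ likewise gives the density of the times of the timeouts.

Machines $\mathcal M$ and $\mathcal N$ with the same inputs are *timed equivalent*, written $\mathcal M\approx_{timed}\mathcal N$, if $L_w^{\mathcal M}=L_w^{\mathcal N}$ a.e. for all $w$. We fix an input $\iota\in I$ throughout.

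### 2.2 Classes of laws

An *exponential polynomial* is a real solution of a nontrivial homogeneous linear differential equation with constant coefficients. The zero function is included. A function is *tame* on an open interval if it agrees a.e. with an exponential polynomial there.

A point $x$ is *wild* for a tuple $(g_1,\dots,g_m)$ if no nontrivial linear combination of the $g_l$ is tame on a neighborhood of $x$. The wild points form a closed set. Exponential polynomials are analytic, so a single function is tame on every open interval that contains none of its wild points.

A law $f$ and the pair $(f,S)$ have the same wild points. Indeed, if $\alpha f+\beta S=-\alpha S'+\beta S$ is tame on an interval and $(\alpha,\beta)\neq 0$, then solving for $S$ shows that $S$ and $f$ are tame there.

We consider three conditions on a class $\mathcal D$. They concern heads, tails and local behavior.

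- **(H)** Every law in $\mathcal D$ has arbitrarily small positive wild points.
- **(T)** Every law in $\mathcal D$ has arbitrarily large wild points.
- **(L)** For every law in $\mathcal D$, all points of the support are wild.

A timer might always be stopped before it gets old, so that only an initial part of its law is visible. We therefore call $\mathcal D$ *rigid* if two of its laws are equal whenever their survival functions agree on some $(0,x)$ and are not identically $1$ there. Two examples will be used.

1. The laws that are analytic on their supports form a rigid class. Agreement extends to the shorter support, which already carries all the mass.
2. The rescalings $f(x/c)/c$, for $c>0$, of any one law form a rigid class. If $a>0$, the left endpoint $ca$ determines $c$. If $a=0$, strict monotonicity of $S$ near $0$ does.

## 3 Untimed semantics

### 3.1 Definition

An *untimed behavior* consists of a feasible causal word, the outputs along it, and the law of each timer that expires in it. These correspond to the lean behaviors of [12]. We write $\mathcal M\approx_{untimed}\mathcal N$ if the two machines have the same untimed behaviors.

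Timer $j$ is *armed* after $u$ if $u\,to[j]$ is feasible. We use two elementary facts.

**(F1)** Let $t\in P_u$. Suppose the factor at position $j$ has end $e$, and is either a density or a survival function with value below $1$ at $t$. Then $j$ is armed after $i_1\cdots i_{e-1}$, since it can expire at time $t_e$.

**(F2)** Among words with a common erasure, the density factors at positions below $j$ determine $i_1\cdots i_j$, since every timeout is caused by an earlier event. In a given machine they therefore determine the law of timer $j$.

**Lemma 3.1.** *Let $u$ be feasible in $\mathcal M$. Suppose that after each proper prefix of $u$ the same timers are armed in $\mathcal M$ and $\mathcal N$, with the same laws. Then $P^{\mathcal M}_u=P^{\mathcal N}_u$, and corresponding factors have equal values on this set. In particular, untimed equivalence implies timed equivalence.*

*Proof.* We pass inductively from a prefix $v$ of length $m$ to the next prefix $vi$. Let $t\in P_v$ and $t'>t_m$, and suppose that
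$$t'-t_l<b_l\quad\text{for all timers $l$ armed after $v$.}\tag{1}$$
In either machine, let $\theta$ be the minimum of $t_l+b_l$ over all running timers. If $\theta$ is finite, a timer attaining it can expire just before $\theta$, so it is armed. Hence $t'<\theta$. A running timer $j$ with $S_j(t'-t_j)<1$ could therefore expire at $t'$, and is armed as well. So every unarmed running timer has factor $1$, both for $v$ and for $vi$.

It follows that $(t,t')\in P_{vi}$ iff $t\in P_v$, condition (1) holds, and $t'-t_j>a_j$ in case $i=to[j]$. These conditions are the same in both machines. Under them, the factors of the armed timers are given by the same formulas in both machines, and all other factors keep their values. □

### 3.2 Independence of causes

For the converse we must recover the summands $p_u$ from the sum $L_w$. Each event starts at most one timer, so $t_1$ occurs in only one factor of each summand. We will remove that factor and repeat. The following lemma justifies the removal.

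**Lemma 3.2.** *Let $g_1,\dots,g_m$ be locally integrable on $\mathbb R$, and put $g_c=\sum_l c_lg_l$. Let $J$ be an open interval and $V$ a finite-dimensional space of locally integrable functions on $J$. Then only countably many $x$ satisfy both of the following:*

1. *$x-J$ contains a wild point of $(g_1,\dots,g_m)$;*
2. *for some $c\ne0$, the function $s\mapsto g_c(x-s)$ on $J$ belongs to $V$.*

*Proof.* We work with Schwartz distributions on $J$, and write $\partial$ for the derivative. Put $G(x,c)=g_c(x-\cdot)$ and $V_n=V+\partial V+\dots+\partial^nV$. The pairing of $G$ with any test function is smooth in $x$ and linear in $c$, and $\frac{d}{dx}G=-\partial G$.

If the zeros of a smooth function accumulate at $x_0$, all its derivatives vanish at $x_0$. Pairing with the test functions that annihilate $V_n$, we obtain:

(∗) If a smooth curve of distributions lies in $V_n$ on a set that accumulates at $x_0$, then all its derivatives at $x_0$ lie in $V_n$.

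Suppose that uncountably many $x$ satisfy 1 and 2. For each of them, the spaces $K_n(x)=\{c\mid G(x,c)\in V_n\}$ form an increasing chain of nonzero subspaces of $\mathbb R^m$. So there are $n$, $p\ge1$ and an uncountable set $A$ of such points on which $K_n(x)=K_{n+1}(x)$ has dimension $p$. After we discard countably many points, $A$ has no isolated points.

Fix $x_0\in A$. Choose $m-p$ test functions $\psi$ that annihilate $V_n$ such that the equations $\langle G(x,c),\psi\rangle=0$ define $K_n(x_0)$ at $x=x_0$. After a permutation of coordinates, for all $x$ near $x_0$ these equations determine the first $m-p$ coordinates of $c$ from the last $p$. Let $c(x)$ be the solution whose last coordinates are $(1,0,\dots,0)$. It is smooth in $x$. Put $Y(x)=G(x,c(x))$.

For $x\in A$ near $x_0$, the solution space contains $K_n(x)$ and has the same dimension, so the two are equal. Thus $Y(x)\in V_n$, and $Y'(x)\in V_n$ by (∗). Since
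$$Y'(x)=-\partial Y(x)+G(x,c'(x)),$$
we get $c'(x)\in K_{n+1}(x)=K_n(x)$. The last $p$ coordinates of $c'(x)$ vanish, so $c'(x)=0$.

The zeros of $c'$ accumulate at $x_0$, so all derivatives of $c$ vanish there. By (∗),
$$(-\partial)^hY(x_0)=Y^{(h)}(x_0)\in V_n\quad\text{for all }h .$$
As $V_n$ has finite dimension, $Y(x_0)$ solves a nontrivial differential equation with constant coefficients. Distributional solutions of such equations are classical. Hence $g_{c(x_0)}$ is tame on $x_0-J$, which contradicts 1. □

Fix one of the conditions (H), (T), (L) that $\mathcal D$ satisfies. A *domain* in the variables $t_1,\dots,t_m$ is

- under (T), the set $\Delta_m$;
- under (H), a set $\{t\in\Delta_m\mid t_m-t_1<\eta\}$ with $\eta>0$;
- under (L), a nonempty open box $J_1\times\dots\times J_m\subseteq\Delta_m$.

A *monomial* is a formal product with one factor for each position $j\le m$. This factor is either a *timer factor* $f(t_e-t_j)$ or $S(t_e-t_j)$, with $f\in\mathcal D$ and $j<e\le m$, or a *plain factor* $h(t_j)$ with $h$ in a fixed set $B_j$. Under (H) and (T) we take $B_j=\{1\}$. Under (L), $B_j$ is any finite set of continuous functions that are linearly independent on $J_j$, and we require that the argument of each timer factor stays in its support throughout the box.

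**Lemma 3.3 (Peeling).** *Let $m\ge 2$. Suppose that a linear combination of monomials vanishes a.e. on a domain $U$, and that all timer factors at position $1$ use the same law $f$. Group the terms by their first factor and delete that factor. Then each group vanishes a.e. on a domain $U'$ in $t_2,\dots,t_m$. Under (L), $U'=J_2\times\dots\times J_m$.*

*Proof.* Write $s=t_1$ and $\tau=(t_2,\dots,t_m)$. The hypothesis reads
$$\sum_{e}\big(R_e(\tau)f(t_e-s)+R'_e(\tau)S(t_e-s)\big)+\sum_{h\in B_1}R_h(\tau)h(s)=0,\tag{2}$$
where $e$ ranges over the ends that occur at position $1$.

We choose $U'$ so that for each $\tau\in U'$ and each such $e$ there is an $s$ with $(s,\tau)\in U$ and $t_e-s$ wild. Under (T) and (L) the evident domain has this property. Under (H), pick a wild point $x\in(0,\eta/2)$, define $U'$ by $t_m-t_2<x$, and take $s=t_e-x$.

Fix $e$ and an open interval $J$ with rational endpoints. Let $Z$ be the measurable set of all $\tau$ such that $\bar J\times\{\tau\}\subseteq U$, equation (2) holds for a.e. $s\in J$, the interval $t_e-J$ contains a wild point, and $(R_e(\tau),R'_e(\tau))\ne0$.

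Fix all coordinates of $\tau$ except $t_e$. The terms of (2) other than the $e$th then lie in a fixed finite-dimensional space of functions of $s$. By Lemma 3.2, only countably many values of $t_e$ give a point of $Z$. So $Z$ is null by Fubini's theorem. Taking the union over all $J$, we get $R_e=R'_e=0$ a.e. on $U'$. Linear independence of $B_1$ then gives $R_h=0$ a.e. on $U'$. □

A family of monomials is *coherent* at position $j$ if any two members that have the same factors below $j$, and timer factors at $j$, use the same law at $j$. Lemma 3.3 can be applied repeatedly for as long as the family is coherent. If it is coherent at all positions, then every monomial in a vanishing combination has total coefficient zero. For the last position this uses the independence of $B_m$.

Under (L), call $t$ *generic* if no difference $t_e-t_j$ with $j<e$ is an endpoint of a support used by the machines at hand. On a box of generic points, each $p_u$ is either zero or positive throughout. In the second case each survival factor is identically $1$ or has its argument in the support. Replacing the former by the plain factor $1$ turns $p_u$ into a monomial.

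**Lemma 3.4.** *Let $\mathcal D$ satisfy (H), (T) or (L). In a machine over $\mathcal D$, the functions $p_u$ of the feasible words with a given erasure are linearly independent.*

*Proof.* By (F2), their monomials are distinct and coherent at all positions. Under (H) or (T) we peel a vanishing combination directly. Under (L), to show that the coefficient of $p_u$ is zero, we peel on a box of generic points inside $P_u$. □

### 3.3 Equivalence of the timed and untimed semantics

Lemma 3.4 concerns a single machine. Two machines may also disagree about which timers run and which laws they have. Most of the next proof deals with this.

**Theorem 3.5.** *Let $\mathcal D$ be rigid and satisfy (H), (T) or (L). For machines over $\mathcal D$, $\mathcal M\approx_{timed}\mathcal N$ iff $\mathcal M\approx_{untimed}\mathcal N$.*

*Proof.* One direction is Lemma 3.1. Let $\mathcal M\approx_{timed}\mathcal N$, and assume inductively that they have the same untimed behaviors of length at most $k$.

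*Claim.* After each feasible word of length $k$, the same timers are armed in both machines, with the same laws.

We first show that the claim completes the induction. With Lemma 3.1, it implies that the machines have the same feasible words $v$ of length $k+1$, with the same $p_v$ and the same laws of expiring timers. For a label word $w$ of that length, timed equivalence gives $\sum_v\epsilon_vp_v=0$. Here $\epsilon_v$ is the indicator that $v$ has label word $w$ in $\mathcal M$, minus the same indicator for $\mathcal N$. By Lemma 3.4 all $\epsilon_v$ vanish, so the outputs agree too.

The claim is trivial for $k=0$. For $k\geq1$, fix a label word $w$ of length $k$. The set $\mathcal U$ of feasible words with label word $w$ is the same in both machines. We append $\iota$ and sum over its output to obtain
$$\sum_{u\in\mathcal U}\big(p^{\mathcal M}_{u\iota}-p^{\mathcal N}_{u\iota}\big)(t,t')=0\quad\text{a.e. on }\Delta_{k+1}.\tag{3}$$

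*Cases (H) and (T).* Under (H) all supports start at $0$, and under (T) all are unbounded. Every run is therefore feasible: take all gaps between events small, respectively large. So a timer is armed iff it is running. By the induction hypothesis and (F2), the monomials in (3) are coherent at all positions below $k$. We peel these positions.

Each resulting group determines $u$, so it contains at most one monomial from each machine. What remains of a monomial is $S_k(t'-t_k)$ or $1$, which is positive for small gaps. A group therefore cannot consist of a single monomial, and the two monomials of $u$ lie in the same group. Hence a timer $j<k$ has end $k+1$ in both machines or in neither. That is, it runs after $u$ in both or in neither. Its laws agree by the induction hypothesis.

The two remaining factors agree for all gaps under (T), and for all small gaps under (H). A survival function is not identically $1$ on this range. So either neither machine starts timer $k$, or both do, with the same law by rigidity.

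*Case (L).* We first separate the words in (3). Fix $u\in\mathcal U$ and a small box $U\subseteq P_u$ of generic points. For almost every $t'$ beyond the box, (3) holds for a.e. $t\in U$. Fix such a $t'$, and discard the words $v$ with $P_v\cap U=\emptyset$.

The factor $S_j(t'-t_j)$ of a running timer is now a continuous function of $t_j$ alone. We expand these functions, and the constant $1$, in a basis $B_j$ of their span on $J_j$. Every remaining timer factor has end at most $k$ and argument in its support. By (F1), its timer is armed after a word of length below $k$, so it has the same law in both machines. By (F2), the expanded monomials are coherent at all positions, so each has total coefficient zero.

The density factors of a monomial determine the word it came from. Thus the two terms belonging to $u$ cancel on their own. Varying the box and $t'$, we obtain
$$p^{\mathcal M}_{u\iota}=p^{\mathcal N}_{u\iota}\quad\text{a.e.}\tag{4}$$

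Next we separate the timers. For $X\in\{\mathcal M,\mathcal N\}$, let $S^X_j$ be the survival function of timer $j$ if it runs after $u$ in $X$, and the constant $1$ otherwise. For $t\in P_u$,
$$p^X_{u\iota}(t,t')=p_u(t)\prod_{j\le k}\frac{S^X_j(t'-t_j)}{S^X_j(t_k-t_j)},$$
where $p_u$ is common to both machines by Lemma 3.1. By (4) and continuity, the two products agree everywhere. So they are positive on the same nonempty open convex set $\Omega$.

Let $\Omega_j=\{t'-t_j\mid(t,t')\in\Omega\}$, which is an open interval. On it put $D_j=\log S_j^{\mathcal M}-\log S_j^{\mathcal N}$, a locally absolutely continuous function. Taking logarithms and differentiating in $t'$ gives
$$\sum_{j\le k}D'_j(t'-t_j)=0\quad\text{a.e. on }\Omega.$$
The $k$ arguments range over an open subset of $\mathbb R^k$. Hence each $D_j'$ is a.e. locally constant. So $D_j$ is affine on $\Omega_j$, and the $k$ slopes sum to zero.

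We show that $D_j=0$ for $j<k$.

- Suppose timer $j$ runs in both machines. By Lemma 3.1, its survival functions agree on the open interval $\{t_k-t_j\mid t\in P_u\}$. This interval meets $\Omega_j$, so the affine function $D_j$ is zero.
- Suppose it runs in exactly one. Then its survival function is exponential or constant on $\Omega_j$, so its law is tame there. By (L), $\Omega_j$ misses the support. The survival function is positive on $\Omega_j$, so it equals $1$ there.
- If it runs in neither, there is nothing to prove.

Consequently $D_k$ has slope zero. Since $\inf\Omega_k=0$ and $D_k(0+)=0$, also $D_k=0$.

Timer $j$ is armed after $u$ in $X$ iff $S^X_j<1$ somewhere on $\Omega_j$. So the same timers are armed in both machines. Let $j$ be one of them. If it was armed after a proper prefix of $u$, its two laws agree by the induction hypothesis. Otherwise both survival functions equal $1$ at $t_k-t_j$ for all $t\in P_u$, by (F1), or trivially if $j=k$. Since $\inf\Omega_j\le t_k-t_j$, they agree on all of $(0,\sup\Omega_j)$. They are not identically $1$ there, so the laws are equal by rigidity. □

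### 3.4 Laws that hide causes

When all three conditions fail, we nest three groups of timers so that, whatever the timing, one of the groups is tame.

**Theorem 3.6.** *Let $\mathcal D$ be closed under rescaling and satisfy none of (H), (T), (L). Then there are two machines over $\mathcal D$ that are timed equivalent but not untimed equivalent. They differ only in their outputs.*

*Proof.* There are laws $g,f,h\in\mathcal D$ such that $g$ is tame on some $(0,\alpha)$, $h$ is tame on some $(\beta,\infty)$, and $f$ is tame on an interval $(c_1,c_2)$ inside its support. We take these four constants positive and finite. If the support of $g$ has a positive left endpoint, we choose it as $\alpha$. If the support of $h$ has a finite right endpoint, we choose it as $\beta$. Rescale $g$ and $h$ so that $\alpha=c_1$ and $\beta=c_2$. Let $m$ exceed the orders of differential equations for the three exponential polynomials.

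Both machines have one input, and expect the following sequence of events:

1. $3m$ inputs, which start $m$ timers with law $h$, then $m$ with law $f$, then $m$ with law $g$;
2. the timeouts of the $g$-timers in any order, then those of the $f$-timers in any order, then those of the $h$-timers in any order.

After this sequence, or at the first deviation from it, they enter a sink without timers. All outputs are $o$, except on the last timeout of the sequence. There $\mathcal M$ outputs the product of the signs of the three permutations in step 2, and $\mathcal N$ outputs its negative.

Let $A_f$ be the $m\times m$ matrix with entries $f(t-s)$, where $s$ ranges over the start times of the $f$-group and $t$ over the times of its timeouts. Define $A_g$ and $A_h$ likewise. By the Leibniz formula, $L^{\mathcal M}_w-L^{\mathcal N}_w$ is, for every $w$, either zero or
$$\pm\det A_g\cdot\det A_f\cdot\det A_h .$$
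Any $m$ translates of a solution of an equation of order below $m$ are linearly dependent. So, outside a null set, a determinant vanishes when all its differences $t-s$ lie in the tame interval of its law. This always happens for some group:

- If all differences of the $f$-group lie in $(c_1,c_2)$, it happens for $f$.
- If one of them is at most $c_1$, then all differences of the $g$-group, which is nested inside, lie in $(0,c_1)$.
- If one of them is at least $c_2$, then all differences of the enclosing $h$-group exceed $c_2$.

Hence the machines are timed equivalent.

By the choice of $\alpha$ and $\beta$, the three supports contain points $x_g<x_f<x_h$. Start all timers within a very short time and give them these durations. This realizes an expected sequence, which is therefore feasible. The outputs of the two machines differ on it. □

**Corollary 3.7.** *Let $f$ be a law. Consider machines in which a timer set to a positive integer $c$ runs for time $cZ$, where $Z$ is drawn afresh from $f$. Timed and untimed equivalence differ on these machines iff all of the following hold:*

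1. *$f$ is tame on some interval $(0,\alpha)$;*
2. *$f$ is tame on some interval $(\beta,\infty)$;*
3. *$f$ agrees a.e. with a nonzero exponential polynomial on some interval.*

*Proof.* The rescalings of $f$ form a rigid class, and 1–3 are the negations of (H), (T) and (L). If one of 1–3 fails, apply Theorem 3.5. Otherwise use the construction of Theorem 3.6, after shrinking $(c_1,c_2)$ so that $c_1/\alpha$ and $c_2/\beta$ are rational. A change of time unit then makes all three scale factors integers. □

**Examples.** The equivalences differ for uniform, triangular, exponential and Erlang noise, and for every phase-type density.

They coincide for Gaussians conditioned on any interval of positive numbers, for lognormal laws, for Weibull laws of shape other than $1$, and for gamma laws of non-integer shape. These densities are analytic on their supports and do not extend to entire functions of exponential type, so they satisfy (L). Together they form a rigid class. Theorem 3.5 therefore also covers machines that combine such timers with arbitrary unknown parameters.

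## 4 Learning from imprecise logs

The learner in [12] chooses and measures times exactly. Under the hypotheses of Theorem 3.5, neither ability is needed for identification.

We repeat one fixed experiment. Inputs arrive as Poisson processes, as in Section 2.1, and the machine is switched off at an independent exponential time of rate $1$. Almost surely there are finitely many events: each input begins at most one chain of timers, and the durations in an infinite chain have infinite sum almost surely.

A recorder loses each event independently with probability $\theta<1$. To the time of each remaining event it adds an independent error. The errors have a common distribution whose characteristic function is nonzero on a dense set; Gaussian and uniform errors qualify. The *log* is the unordered multiset of the resulting pairs of label and timestamp. The loss rate and the error distribution are known.

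**Theorem 4.1.** *Let $\mathcal D$ be rigid and satisfy (H), (T) or (L). Two machines over $\mathcal D$ have the same distribution of logs iff they are untimed equivalent. For each finite class $\mathcal C$ of such machines there is a $K$ such that, for $\delta\le 1/2$, $K\log(1/\delta)$ logs identify a target from $\mathcal C$ up to equivalence with probability at least $1-\delta$.*

*Proof.* We undo the two corruptions by standard point process arguments [8].

List the surviving events in uniformly random order. For each sequence of $k$ labels, this gives a finite measure on $\mathbb R^k$. The errors multiply its Fourier transform by a known function that is nonzero on a dense set. By continuity, the distribution of logs determines the distribution before errors.

Now let $z$ be a measurable function from events to $[0,1]$. Put $\Phi(y)=\mathbb E\prod_x(1-yz(x))$, where $x$ ranges over the events before losses. On the disc $|1-y|<1$ all factors have modulus at most $1$, so $\Phi$ is holomorphic there. The same expectation after losses equals $\Phi((1-\theta)y)$. Thus $\Phi$ is known on $(0,1-\theta)$, which determines $\Phi(1)$. As $z$ varies, these values form the probability generating functional, which determines the distribution of the uncorrupted record.

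That record begins with $(w,t)$ with density $L_w(t)e^{-(|I|+1)t_k}$. Its distribution therefore determines the likelihoods, and is determined by them. Theorem 3.5 gives the first statement.

For each pair of inequivalent machines in $\mathcal C$, choose a set of logs to which they assign different probabilities. Let $\gamma$ be the smallest of these differences. By Hoeffding's inequality, $O(\gamma^{-2}\log(|\mathcal C|/\delta))$ logs estimate the probabilities of all chosen sets within $\gamma/3$, with probability at least $1-\delta$. Then the target fits the estimates within $\gamma/3$, and every candidate that does so is equivalent to it. □

This theorem makes no claim about efficiency. Exponentially many experiments can be necessary, even for a learner with exact control over timing.

**Proposition 4.2.** *Let $f$ have support $(0,\infty)$. For every $n$ there are two inequivalent machines over $\{f\}$, with two timers and $n+3$ states, such that any adaptive tester needs $\Omega(2^n/n^2)$ runs to tell them apart with success probability $2/3$.*

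*Proof.* For $z\in\{x,y\}^n$, let $\mathcal M_z$ expect two inputs, which start $x$ and $y$, followed by timeouts in the order $z$. Each timeout except the last restarts its timer. The last one produces a special output. Then, or at any deviation, the machine enters a sink. Let $\mathcal N_z$ be the same machine without the special output. All runs are feasible, so the two are inequivalent.

Draw $n$ durations for each timer in advance. As the delay between the two inputs varies, the merged order of the two sequences of expiry times changes at most $n^2$ times. So at most $n^2+1$ words $z$ are realized without ties by some delay. By averaging, some $z$ is realizable with probability at most $(n^2+1)2^{-n}$. Couple $\mathcal M_z$ and $\mathcal N_z$ by giving them the same durations. In each run their observations then differ with at most this probability, whatever the tester does. □

## 5 From timed to untimed learning

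Proposition 4.2 reflects the cost of estimating small probabilities. We now show that, once likelihoods are supplied, the causes can be disentangled efficiently.

### 5.1 A MAT framework for random timers

Our minimally adequate teacher (MAT) knows a machine $\mathcal M$ and answers two kinds of queries.

*Likelihood queries.* Given a label word $w$ and times $t$, it returns $L^{\mathcal M}_w(t)$.

*Equivalence queries.* Given a machine $\mathcal H$, it confirms that $\mathcal H\approx_{timed}\mathcal M$, or returns a label word on which the likelihoods differ.

Neither answer names the cause of any timeout.

A set $\mathcal D=\{f_1,\dots,f_d\}$ is *free* if its laws are positive and analytic on $(0,\infty)$, and no nontrivial combination of $f_1,S_1,\dots,f_d,S_d$ is an exponential polynomial there. A free set is rigid and satisfies (T), and every positive point is wild for this tuple.

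Distinct Gaussians conditioned on $(0,\infty)$ form a free set. To see this, write $f_l=e^{q_l}$ with $q_l$ quadratic. The derivative of $\sum_l(\alpha_lf_l+\beta_lS_l)$ is $\sum_l(\alpha_lq_l'-\beta_l)e^{q_l}$. Exponentials of polynomials with nonconstant pairwise differences are linearly independent over $\mathbb C[x]$. So this sum is an exponential polynomial only if all $\alpha_l$ and $\beta_l$ vanish.

The learner knows $I$, $O$, a free set $\mathcal D$ containing the laws of $\mathcal M$, and a bound $r$ on the number of timers running at once. It does not know the number $n$ of states. We charge unit cost for real arithmetic and comparisons, for evaluating $f_l$ and $S_l$, and for drawing an exponentially distributed number. Random times below are generated from independent exponential gaps.

### 5.2 Recovering all causes behind a label word

Fix a label word $w$ of length $k$. Put $L^+_w=\sum_{o}L_{w\cdot\iota/o}$, a function on $\Delta_{k+1}$ that can be evaluated with $|O|$ queries.

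For $j\le k$, let $F_j$ be the set of formal factors $1$, $f_l(t_e-t_j)$ and $S_l(t_e-t_j)$, where $l\le d$ and $j<e\le k+1$. Let $v_j\in\mathbb R^{F_j}$ be the vector of their values. Let $T_w\in\{0,1\}^{F_1\times\dots\times F_k}$ be the indicator of the factor sequences of the runs $u\iota$ for which $u$ has label word $w$. Then
$$L^+_w=\langle T_w,\;v_1\otimes\dots\otimes v_k\rangle .$$

A *matrix product of width $W$* represents a tensor by matrices $A_j(\phi)$, for $\phi\in F_j$, with at most $W$ rows and columns. The entry at $(\phi_1,\dots,\phi_k)$ is the scalar $A_1(\phi_1)\cdots A_k(\phi_k)$. Contractions with product vectors, and in particular sums over product sets of entries, then take polynomial time.

**Lemma 5.1.** *$T_w$ has a matrix product of width $W=n(2k)^r$. For fixed $r$ it can be computed from the machine in polynomial time.*

*Proof.* A deterministic layered automaton reads $\phi_1,\dots,\phi_k$. It remembers the state of the machine and, for each running timer, the end and the type (density or survival) of its announced factor. Event $j$ is determined by $w$ and this memory. The automaton checks the output, checks that exactly the announced timers expire or stop, and checks $\phi_j$ against the timer that is started, if any. At the end, all remaining announcements must be survival factors with end $k+1$. Its transition matrices give the product. □

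We cannot query the entries of $T_w$. Nor can we choose the vectors $v_j$ independently, because $v_j$ depends on all later times. The next lemma works around this by choosing the times from right to left.

**Lemma 5.2.** *For fixed $r$, a matrix product for $T_w$ of width at most $W$ can be computed with probability $1$, in time polynomial in $n,k,d$, from $O(dk^2W^2)$ values of $L^+_w$.*

*Proof.* For almost every $\tau=(t_{j+1},\dots,t_{k+1})$ the following hold.

(a) The coordinates of $v_j$ are linearly independent functions of $t_j<t_{j+1}$.

(b) The coordinates of $v_1\otimes\dots\otimes v_j$ are linearly independent functions of $t_1<\dots<t_j<t_{j+1}$.

For (a), fix an end $e$ and a rational interval $J$. Consider the $\tau$ to the right of $J$ for which some linear dependence on $J$ involves a factor with end $e$. This set is measurable, being defined by ranks of Gram matrices. By Lemma 3.2, it meets each line in direction $t_e$ in a countable set, so it is null. Statement (b) follows from (a) by induction on $j$ and Fubini's theorem.

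All these functions are analytic. If $p$ linearly independent analytic functions on a connected open set are evaluated at $p$ independent random points, the resulting matrix is almost surely invertible, because its determinant is a nonzero analytic function.

Let $T_j(\tau)$ be the contraction of $T_w$ with $v_{j+1},\dots,v_k$. For $j\ge1$ let $E_j$ be the span of all $T_j(\tau)$, and put $E_0=\mathbb R$. By Lemma 5.1, $\dim E_j\le W$. Contracting $T_j(\tau)$ with $v_j$ gives $T_{j-1}(t_j,\tau)$. So (a) and continuity imply $E_j\subseteq E_{j-1}\otimes\mathbb R^{F_j}$.

We compute bases of $E_1,\dots,E_k$ in turn. Each basis vector of $E_j$ is stored by its coordinates in $E_{j-1}\otimes\mathbb R^{F_j}$, and these coordinates form the matrices $A_j$. Suppose a basis of $E_{j-1}$, of size $p$, is known.

1. Draw $\tau$, and then draw $|F_j|$ values of $t_j$.
2. For each of these values, query $L^+_w$ at $p$ random choices of $t_1,\dots,t_{j-1}$. By (b), the answers give an invertible linear system for the coordinates of $T_{j-1}(t_j,\tau)$. Its matrix is computed from $A_1,\dots,A_{j-1}$.
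3. By (a), the $|F_j|$ vectors $v_j$ form a basis of $\mathbb R^{F_j}$. Solve for $T_j(\tau)$.

Repeat these steps until $T_j(\tau)$ lies in the span of the vectors found before. While that span is a proper subspace of $E_j$, this has probability zero, by analyticity. So almost surely we stop with a basis, after at most $W+1$ rounds. Finally, $T_k(\tau)=T_w$. The query bound follows from $|F_j|\le2dk+1$. □

### 5.3 The learning algorithm

Associate with $\mathcal M$ an ordinary Mealy machine $\mathcal M^\sharp$. Its states are the states of $\mathcal M$ together with an ordering of the running timers by age, so there are at most $n\cdot r!$ of them. Its letters are the inputs and the numbers $1,\dots,r$, where $s$ stands for the timeout of the $s$th oldest timer. A transition outputs the output of $\mathcal M$, the ranks of the timers that continue, and the law that is started, if any. If fewer than $s$ timers run, then $s$ gives a self-loop with output $\bot$.

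If $\mathcal H^\sharp$ and $\mathcal M^\sharp$ are equivalent, then $\mathcal H$ and $\mathcal M$ have the same runs, outputs and factors, so they are timed and untimed equivalent.

**Theorem 5.3.** *Fix $r$. In the framework of Section 5.1, a machine with $n$ states and at most $r$ simultaneous timers, over a known free set of $d$ laws, can be learned exactly with probability $1$. The running time is polynomial in $n$, $d$, $|I|$, $|O|$ and the length of the longest counterexample. The result has at most $n\cdot r!$ states.*

*Proof.* We run Angluin's algorithm for Mealy machines [2, 15] on $\mathcal M^\sharp$, with all single letters among the suffixes of its table. Its running time is polynomial in the numbers of states and letters and in the length of the counterexamples, and its hypotheses have no more states than the target. It remains to answer its queries.

*Output queries.* We proceed letter by letter. Suppose we know the causal word $u$ so far, its label word, and the running timers. The next letter either has output $\bot$ or determines an extension $ui$. For each $o\in O$, apply Lemma 5.2 to the label word that $ui$ would have with last output $o$.

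The entries whose density factors match the timeouts of $ui$ form a product set. This set contains exactly one nonzero entry if $o$ is the correct output, and none otherwise. We locate the entry by fixing one coordinate at a time and summing over the others. It shows which timers run after $ui$, and with which laws. This gives the output of $\mathcal M^\sharp$.

*Equivalence queries.* The letters with output $\bot$ in a row of the table determine the number of running timers. Each transition of a hypothesis leads to a row with the same outputs on single letters as the true successor of its access word. So the timer counts agree with the updates that the outputs describe, and the $\bot$-transitions are self-loops. The hypothesis is therefore the reachable part of $\mathcal H^\sharp$ for a machine $\mathcal H$ that names its timers by rank. We submit $\mathcal H$.

If the teacher returns $w$, then $T_w^{\mathcal M}\ne T_w^{\mathcal H}$, since $L_w$ is the limit of $L^+_w$ as $t_{k+1}\downarrow t_k$. We compute the two tensors by Lemmas 5.2 and 5.1. Direct sums and Kronecker products give a matrix product of polynomial width for their squared entrywise difference. As before, we locate a nonzero entry.

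This entry describes a run of one machine, with its outputs and timers, that the other machine does not have. Written in terms of ranks, the run is a counterexample of length $|w|$ for $\mathcal H^\sharp$. □

## 6 Conclusions and Future Work

Whether noisy timers still reveal the causes of timeouts depends on the shape of the noise and not on its size. For multiplicative noise we have given an exact criterion. When causes are identifiable, they remain so under lost events and imprecise timestamps. For free sets of laws and a fixed number of timers, exact likelihood queries and equivalence queries then suffice for learning in time polynomial in the size of the machine.

Several questions remain. Our laws have densities, so machines that combine exact and random timers are not covered. The proofs use that each transition starts at most one timer. Theorem 5.3 assumes exact likelihoods, and Proposition 4.2 shows that these cannot in general be replaced by polynomially many samples. It would be useful to bound the number of samples in terms of the probabilities of the relevant runs and the conditioning of the linear systems in Lemma 5.2.

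## References

[1] J. M. Almira and E. V. Shulman. 2016. On certain generalizations of the Levi-Civita and Wilson functional equations. arXiv:1612.03756.

[2] D. Angluin. 1987. Learning regular sets from queries and counterexamples. *Inf. Comput.* 75, 2, 87–106.

[3] P. M. Anselone and J. Korevaar. 1964. Translation invariant subspaces of finite dimension. *Proc. Amer. Math. Soc.* 15, 747–752.

[4] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. 2000. Learning functions represented as multiplicity automata. *J. ACM* 47, 3, 506–530.

[5] D. Blackwell and L. Koopmans. 1957. On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.* 28, 1011–1015.

[6] V. Bruyère, B. Garhewal, G. A. Pérez, G. Staquet, and F. W. Vaandrager. 2024. Active learning of Mealy machines with timers. arXiv:2403.02019.

[7] V. Bruyère, G. A. Pérez, G. Staquet, and F. W. Vaandrager. 2023. Automata with timers. In *FORMATS*. arXiv:2305.07451.

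[8] D. J. Daley and D. Vere-Jones. 2003. *An Introduction to the Theory of Point Processes*, Vol. I, second edition. Springer.

[9] G. Dengler, S. Apel, and H. Hermanns. 2025. Automata learning – expect delays! arXiv:2508.16384.

[10] N. Engelmann, D. Linzner, and H. Koeppl. 2020. Continuous-time Bayesian networks with clocks. In *ICML*. arXiv:2007.00347.

[11] P. W. Glynn. 1989. A GSMP formalism for discrete event systems. *Proc. IEEE* 77, 1, 14–23.

[12] B. Jonsson and F. Vaandrager. 2018. Learning Mealy machines with timers. Manuscript.

[13] A. de Matos Pedro, P. A. Crocker, and S. Melo de Sousa. 2012. Learning stochastic timed automata from sample executions. In *ISoLA*.

[14] I. Oseledets and E. Tyrtyshnikov. 2010. TT-cross approximation for multidimensional arrays. *Linear Algebra Appl.* 432, 70–88.

[15] M. Shahbaz and R. Groz. 2009. Inferring Mealy machines. In *FM, LNCS* 5850, 207–222.

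[16] W.-G. Tzeng. 1992. Learning probabilistic automata and Markov chains via queries. *Machine Learning* 8, 151–166.

[17] F. Vaandrager, M. Ebrahimi, and R. Bloem. 2023. Learning Mealy machines with one timer. *Inf. Comput.* 295.
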